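# The Stability Threshold of Lazily Adapted Constant Kinky Inference in Model-Reference Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Lazily Adapted Constant Kinky Inference (LACKI)* is a nonparametric regression rule that estimates the Lipschitz or Hölder constant of its target from the data. Used to cancel an unknown drift in model-reference adaptive control, it is known to track a reference, provided its prediction errors remain bounded in closed loop. We ask when this proviso holds, and show that it is governed by a critical Lipschitz constant of the drift. For fully actuated first-order plants under the maximum norm, the critical constant is exactly $3\sqrt3/2$ in dimension one. In dimension $d$ it is
$$1+\frac{d\ln 2+1+o(1)}{2^d}.$$
Below the threshold, we obtain state bounds and tracking without any boundedness assumption. Telling the learner the true constant changes neither formula. For Euler-discretised error dynamics with step size $\Delta$, the threshold is of order $1/\Delta$. Finally, with any Hölder exponent below one, the controller can destabilise a plant that is a contraction when left alone. With exponent one it never does.

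## 1 Introduction

A controller that learns online generates its own training data. A poor prediction moves the plant to an unfamiliar state, where the next prediction may be poorer still. Consistency of the learner on bounded sets therefore does not tell us whether the closed loop is stable.

We study this issue for the rules known as *Lipschitz Interpolation*, *Nonlinear Set Membership* prediction or *Kinky Inference* [1, 8]. They predict the midpoint of the values compatible with the data and a Lipschitz constant. Calliess [2] (see also [3]) replaced the constant by the smallest one that explains the data, obtaining the LACKI rule, and used it for model-reference adaptive control (*LACKI-MRAC*). His tracking theorem [2, Thm. 3.4] assumes that the prediction errors along the closed-loop trajectory are bounded. Later work treats stochastic noise [4] and predictive control [12]. To our knowledge, it has not been determined for which Lipschitz constants LACKI-MRAC meets this assumption by itself.

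A related literature asks what the *best* feedback law can achieve for the plant $x_{n+1}=f(x_n)+u_n+w_n$. Xie and Guo [9] found the critical Lipschitz constant $\frac32+\sqrt2$ for scalar plants. Liu [5] recently obtained $1+(1+o(1))\frac{\ln d}{2d}$ in Euclidean dimension $d$. The result closest to ours is also in [5] and concerns a fixed law, nearest-neighbour cancellation. That law is shown to tolerate all constants below $2$ when $d=1$, and constants exceeding $1$ by an exponentially small margin in high Euclidean dimension. These are sufficient conditions.

We give matching necessary and sufficient conditions for LACKI-MRAC, working in the maximum norm of the tracking theorem of [2]. For scalar plants the threshold is $3\sqrt3/2\approx2.598$, strictly below the Xie–Guo limit of about $2.914$. The same proof raises the nearest-neighbour guarantee from $2$ to its exact value $3\sqrt3/2$. In dimension $d$, we determine the threshold up to $o(2^{-d})$. Here it matters that LACKI exploits all the observed function values, and not just the nearest one.

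The paper proceeds as follows. Sec. 2 recalls LACKI and derives the inequality on which our analysis rests. Sec. 3 contains the control results, and Sec. 4 concludes. The appendix completes the proof of the asymptotic formula.

## 2 Kinky inference with a lazy constant

### 2.1 The inference rule

**Setting.** Throughout, $\|\cdot\|$ denotes the maximum norm or the matrix norm it induces. The target is $f:\mathbb R^d\to\mathbb R^m$. At time $n$ we have a finite, nonempty sample $\mathcal D_n=\{(s_i,\tilde f_i)\}$ with $\|\tilde f_i-f(s_i)\|\le\bar{\mathfrak e}$, and $\mathcal D_n\subseteq\mathcal D_{n+1}$.

**Definition 2.1 (LACKI rule [2]).** Fix parameters $\alpha\in(0,1]$, $\lambda\ge2\bar{\mathfrak e}$ and $\underline L\ge0$. Let
$$\ell_n=\max\Big\{\underline L,\ \max_{s_i\ne s_k}\frac{\|\tilde f_i-\tilde f_k\|-\lambda}{\|s_i-s_k\|^\alpha}\Big\}.$$
The predictor has components $\hat f_{n,j}=\frac12(\mathfrak u_{n,j}+\mathfrak l_{n,j})$, where
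$$\mathfrak u_{n,j}(x)=\min_i\big(\tilde f_{i,j}+\ell_n\|x-s_i\|^\alpha\big),\qquad \mathfrak l_{n,j}(x)=\max_i\big(\tilde f_{i,j}-\ell_n\|x-s_i\|^\alpha\big).$$

We take $\alpha=1$ in all control results except those of Sec. 3.5.

### 2.2 Properties

We first collect some elementary facts. Part (c) is contained in [2].

**Lemma 2.2 (Basic properties).**

(a) Any two samples in $\mathcal D_n$ satisfy $\|\tilde f_i-\tilde f_k\|\le\ell_n\|s_i-s_k\|^\alpha+\lambda$.

(b) For all $x$ and $j$, we have $\min_i\tilde f_{i,j}\le\hat f_{n,j}(x)\le\max_i\tilde f_{i,j}$.

(c) If $\alpha=1$, $f$ is $L$-Lipschitz and $\underline L\le L$, then $\ell_n\le\ell_{n+1}\le L$ and
$$\|f(x)-\hat f_n(x)\|\le2L\min_i\|x-s_i\|+\lambda/2+\bar{\mathfrak e}.$$

*Proof.* Part (a) and the bounds on $\ell_n$ follow from the definition and $\lambda\ge2\bar{\mathfrak e}$. If $k$ attains the maximum in $\mathfrak l_{n,j}(x)$, then using $k$ to bound $\mathfrak u_{n,j}(x)$ gives $\hat f_{n,j}(x)\le\tilde f_{k,j}$. The lower bound in (b) is symmetric. Finally, (a) gives $\|\hat f_n(s_i)-\tilde f_i\|\le\lambda/2$, and both $f$ and $\hat f_n$ are $L$-Lipschitz. ∎

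Since the prediction is a midpoint, the mirror image of the true value about the prediction is as compatible with the old data as the true value is. The next lemma quantifies this. The cost of not knowing the constant enters only through the *increment* of $\ell_n$.

**Lemma 2.3 (Reflection inequality).** Let $\alpha=1$ and $\mathcal D_{n+1}=\mathcal D_n\cup\{(x,y)\}$. Put $p=\hat f_n(x)$ and $\kappa=\lambda+(\ell_{n+1}-\ell_n)\max_k\|x-s_k\|$. Then, for every $(s_i,\tilde f_i)\in\mathcal D_n$ and every $j$,
$$|y_j-p_j|+|p_j-\tilde f_{i,j}|\le\ell_n\|x-s_i\|+\kappa .$$

*Proof.* Let $h=\frac12(\mathfrak u_{n,j}(x)-\mathfrak l_{n,j}(x))$, which may be negative. Lem. 2.2(a) at time $n+1$ gives $|y_j-\tilde f_{k,j}|\le\ell_n\|x-s_k\|+\kappa$ for all $k$. Hence $\mathfrak l_{n,j}(x)-\kappa\le y_j\le\mathfrak u_{n,j}(x)+\kappa$, that is, $|y_j-p_j|\le h+\kappa$.

By definition, $p_j+h\le\tilde f_{i,j}+\ell_n\|x-s_i\|$ and $p_j-h\ge\tilde f_{i,j}-\ell_n\|x-s_i\|$. So $|p_j-\tilde f_{i,j}|\le\ell_n\|x-s_i\|-h$. Adding the two bounds proves the claim. ∎

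## 3 Stability of LACKI in model-reference adaptive control

### 3.1 The closed loop

As in [2, Sec. 3.2], the controller cancels the predicted drift and applies linear feedback to the deviation from a reference $(\xi_n)$. Allowing a disturbance $(w_n)$, the closed loop is
$$x_{n+1}-\xi_{n+1}=M(x_n-\xi_n)+B\big(f(x_n)-\hat f_n(x_n)\big)+w_n. \tag{1}$$
Here $M\in\mathbb R^{d\times d}$ has spectral radius below one and $0\neq B\in\mathbb R^{d\times m}$. The sample $\mathcal D_{n+1}$ consists of $\mathcal D_n$ and an observation of $f$ at $x_n$.

**Definition 3.1 (Critical constant).** A closed loop is *$L$-admissible* if $f$ is $L$-Lipschitz, $\underline L\le L$, and
$$r:=\|x_0\|+\max_{(s,\tilde f)\in\mathcal D_0}\|s\|+\lambda+\sup_n\|\xi_n\|+\sup_n\|w_n\|<\infty .$$
We say $L$ is *tolerated* if there is $C=C(M,B,L)$ such that $\sup_n\|x_n\|\le Cr$ in every $L$-admissible loop. The *critical constant* $L_c(M,B)$ is the supremum of the tolerated $L$.

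We write $L_d=L_c(0,I_d)$. This is the case of the plant $x_{n+1}=f(x_n)+u_n+w_n$ under the control $u_n=\xi_{n+1}-\hat f_n(x_n)$.

All our upper bounds on critical constants come from exponentially divergent trajectories. Our results therefore also hold if tolerance is taken to mean mere boundedness.

**Remark 3.2 (Tracking).** Let $\sigma=\sum_{i\ge0}\|M^iB\|$. If $L$ is tolerated, then every $L$-admissible loop satisfies
$$\limsup_{n\to\infty}\|x_n-\xi_n\|\le\sigma\,(\lambda/2+\bar{\mathfrak e})+\sup_n\|w_n\|\sum_{i\ge0}\|M^i\| .$$
Indeed, a bounded sequence has $\min_{s<n}\|x_n-x_s\|\to0$, so the bound follows from Lem. 2.2(c) and (1), as in [2]. In particular, tracking is asymptotically exact when $\lambda=0$ and $w=0$.

### 3.2 Limit orbits

To establish tolerance, we use a rescaling argument of a standard kind. We normalise a large excursion and look backwards in time. In the limit, the noise, the reference and the adaptation of $\ell_n$ disappear.

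**Definition 3.3 ($L$-orbit).** An *$L$-orbit* is a sequence $(x_n,y_n,p_n)_{n\le0}$ in $\mathbb R^d\times\mathbb R^m\times\mathbb R^m$ with $\|x_n\|\le\|x_0\|=1$ such that, with $F_n=y_n-p_n$ and for all $j$,
$$x_{n+1}=Mx_n+BF_n\qquad(n<0), \tag{2}$$
$$|F_{n,j}|+|p_{n,j}-y_{s,j}|\le L\|x_n-x_s\|\qquad(s<n\le0), \tag{3}$$
$$|F_{n,j}|+|p_{n,j}|\le L\|x_n\|\qquad(n\le0). \tag{4}$$

**Lemma 3.4 (Reduction to orbits).** If $L$ is not tolerated, then an $L$-orbit exists. In every $L$-orbit, $F_n\to0$ and $x_n\to0$ as $n\to-\infty$.

*Proof.* A loop with $r=0$ stays at the origin. LACKI commutes with joint rescaling of inputs, outputs and $\lambda$, and with adding a constant to the outputs. So there are $L$-admissible loops with $r=1$, $f(0)=0$ and arbitrarily large $\sup_n\|x_n\|$.

Let $R_n=\max\{1,\|x_0\|,\dots,\|x_n\|\}$, and call $t$ a record if $\|x_t\|=R_t$. By (1) and Lem. 2.2(b), $R_{n+1}\le C_0R_n$, with $C_0$ depending only on $M,B,L$. Hence, for each $k$, some loop has $k$ records $t$, spaced more than $k$ apart, with $t\ge k$ and $R_t\ge k$. The total increase of $\ell_n$ is at most $L$, so one of these records satisfies $\ell_{t+1}-\ell_{t-k}\le L/k$.

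For $-k\le n\le0$, divide the state, observation and prediction at time $t+n$ by $R_t$. The resulting triples are uniformly bounded. By a diagonal argument, they converge for every $n\le0$ along a subsequence of $k$.

The limit satisfies (2) by (1). In Lem. 2.3 we have $\kappa/R_t\le(1+2L)/k$, which yields (3). Applying that lemma to a sample from $\mathcal D_0$, which rescales to $(0,0)$, yields (4).

In any orbit, (3) shows that the points $x_n$ with $\|F_n\|\ge\epsilon$ are $\epsilon/L$-separated. They lie in the unit ball, so there are finitely many. Thus $F_n\to0$. Iterating (2) gives
$$x_n=\sum_{i\ge0}M^iBF_{n-1-i}, \tag{5}$$
whence $x_n\to0$. ∎

### 3.3 General error dynamics

Our first theorem shows that the threshold is always positive and finite. Its proof compares each state with its predecessor, as is done in time-delay control [11].

**Theorem 3.5 (General bounds).** Let $\sigma'=\|B\|+\sum_{i\ge0}\|(M-I)M^iB\|$ and $\beta=\max_{i,j}|B_{ij}|$. Every $L\le1/\min\{\sigma,\sigma'\}$ is tolerated. For every $L\ge\max\{6,12\|M\|\}/\beta$, some $L$-admissible loop diverges.

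*Proof.* Suppose an $L$-orbit exists. Since $F_n\to0$ and $x_0\ne0$, there is an earliest $n$ at which $\|F_n\|$ attains its maximum $\Phi>0$. By (5), $\|x_n\|<\sigma\Phi$ and $\|x_n-x_{n-1}\|<\sigma'\Phi$. Now (3) and (4) give $\Phi<L\min\{\sigma,\sigma'\}\Phi$. With Lem. 3.4, this proves the first claim.

For the second, choose $i,j$ with $|B_{ij}|=\beta$. Let $f_j(x)=Lx_i$, and let the other components of $f$ vanish. Take $\mathcal D_0=\{(0,0)\}$, let $\lambda,\xi,w$ be zero, and start at the $i$th unit vector.

Assume inductively that $\|x_n\|\le2|x_{n,i}|$ and that $|x_{s,i}|\le|x_{n,i}|/2$ for $s<n$. By Lem. 2.2(b), the prediction error is confined to component $j$ and has size $\phi\ge L|x_{n,i}|/2$. Hence $\|Mx_n\|\le\beta\phi/3$. This gives $|x_{n+1,i}|\ge\frac23\beta\phi\ge2|x_{n,i}|$ and $\|x_{n+1}\|\le\frac43\beta\phi$, which completes the induction. ∎

**Corollary 3.6 (Small time steps).** Let $M=I+\Delta A$ and $B=\Delta B_0$, where $A$ is Hurwitz and $B_0\neq0$. Then $L_c(M,B)=\Theta(1/\Delta)$ as $\Delta\to0$.

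*Proof.* A quadratic Lyapunov function for $A$ gives $\|M^i\|\le C(1-c\Delta)^i$ for small $\Delta$. So $\sigma'=O(\Delta)$, while $\beta=\Theta(\Delta)$ and $\|M\|=O(1)$. ∎

This covers the Euler-discretised second-order systems of [2]. For any globally Lipschitz drift, the boundedness assumption made there holds automatically once $\Delta$ is small enough. The product of the Lipschitz constant and the sampling period is also known to govern the limits of scalar sampled-data feedback [10].

### 3.4 The threshold for first-order plants

From now on, $M=0$, $B=I_d$ and
$$N=2^d,\qquad\Lambda_N=\frac{(N+1)^{1+1/N}}{N}.$$

#### 3.4.1 A divergent trajectory

The following drift leads the state through all orthants in turn. By the time the state returns to an orthant, it has far outgrown the data collected there.

**Lemma 3.7 (Divergence).** If $L\ge\Lambda_N$, there is an $L$-Lipschitz drift for which the noise-free loop diverges exponentially, whatever the value of $\underline L$.

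*Proof.* Enumerate $\{\pm1\}^d$ as $\tau_0,\dots,\tau_{N-1}$, with indices modulo $N$. On the closed orthant containing $\tau_k$, set
$$f(x)=L\,\big(\min_i|x_i|\big)\,\tau_{k+1}.$$
This is well defined and $L$-Lipschitz on each orthant. If $x$ and $x'$ have opposite signs in coordinate $i$, then $\|f(x)-f(x')\|\le L(|x_i|+|x_i'|)\le L\|x-x'\|$. So $f$ is $L$-Lipschitz.

Take $\mathcal D_0=\{(0,0)\}$ and $x_0=\tau_0$, and let $\lambda,\xi,w$ be zero. Define $a_n=0$ for $n<0$, $a_0=1$, and
$$a_{n+1}=L(a_n-a_{n-N})\qquad(n\ge0).$$
With $z=(N+1)^{1/N}$, induction gives $a_{n+1}\ge L(1-z^{-N})a_n\ge za_n$.

We claim that $x_n=a_n\tau_n$. Suppose this holds up to time $n$. Then $s^*=a_{n-N}\tau_n$ is a sample input, and every sample input $s$ satisfies
$$\|x_n-s\|=\|x_n-s^*\|+\|s^*-s\|.$$
By Lem. 2.2(a), the extrema defining $\mathfrak u_{n,j}(x_n)$ and $\mathfrak l_{n,j}(x_n)$ are both attained at $s^*$. Hence $\hat f_n(x_n)=f(s^*)$ and $x_{n+1}=L(a_n-a_{n-N})\tau_{n+1}$. ∎

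For $d=1$, this drift is simply $f(x)=-Lx$, and $\Lambda_2=3\sqrt3/2$. The recursion with $N=2$, and hence the same number, also arises in [6] as a critical growth *exponent* of a parametric problem.

#### 3.4.2 Scalar plants

**Theorem 3.8 (Exact scalar threshold).** For $d=1$, $L$ is tolerated if and only if $L<3\sqrt3/2$.

*Proof.* By Lem. 3.4 and Lem. 3.7, it suffices to exclude $L$-orbits with $L<3\sqrt3/2$. Since $\max_{\rho\in[0,1]}(1-\rho)\sqrt\rho=2/(3\sqrt3)$, continuity provides $c,\gamma\in(0,1)$ with
$$L(1-\rho)\le c\rho^{-\gamma/2}\qquad(0<\rho\le1).$$
Given an orbit and $\eta\in(0,1)$, let
$$b_n^\pm=\eta+\max\{0,\sup_{s<n}(\pm x_s)\},\qquad G_n=(b_n^+b_n^-)^{1/2}.$$
The sequence $G_n$ is nondecreasing and lies in $[\eta,2]$. With $C=\max\{2,1/(1-c)\}$, we claim
$$|x_n|+\eta\le C\eta\,(G_n/\eta)^\gamma\qquad(n\le0). \tag{6}$$

This holds for all sufficiently negative $n$, because $x_n\to0$. Suppose it holds up to some $n<0$. If $x_n=0$, then $x_{n+1}=0$ and we are done. By symmetry, assume $x_n>0$.

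Let $s\le n$ be the first time with $x_s\ge x_n$. Then $b_{s+1}^+=x_s+\eta$ and $b^-_{s+1}=b^-_s$. Moreover, $b_s^+-\eta$ is smaller than $x_n$ and is either zero or an earlier state. Put $\rho=b_s^+/b_{s+1}^+=(G_s/G_{s+1})^2$. By (3) or (4), followed by (6) at time $s$,
$$|x_{n+1}|\le L(b_{s+1}^+-b_s^+)=L(1-\rho)(x_s+\eta)\le cC\eta\,(G_{s+1}/\eta)^\gamma .$$
Since $\eta\le G_{s+1}\le G_{n+1}$ and $cC+1\le C$, (6) holds at $n+1$.

At $n=0$, (6) gives $1\le2C\eta^{1-\gamma}$, which is false for small $\eta$. ∎

**Remark 3.9 (Nearest neighbours).** This proof uses (3) and (4) only through $|F_n|\le L|x_n-x_s|$ and $|F_n|\le L|x_n|$. The rescaling of Lem. 3.4 yields these bounds for nearest-neighbour prediction too. The trajectory of Lem. 3.7 is also the same for that rule. So Thm. 3.8 holds for nearest-neighbour cancellation as well.

#### 3.4.3 Plants of arbitrary dimension

Our main result is that the example of Lem. 3.7 is asymptotically the worst one.

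The idea is as follows. The $3^d-1$ nonzero points of $\{-1,0,1\}^d$ are no closer to one another than to the origin, so distances alone do not single out the number $2^d$. The reflection inequality says more. Two states that cause nearly maximal errors in the same output component must be nearly as far apart as the triangle inequality allows. This lets us assign disjoint ranges of scales to the states in each orthant.

Fix an $L$-orbit and put $a_n=\|x_n\|$. Since $a_{n+1}\le La_n$, $a_0=1$ and $a_n\to0$, we have $a_n>0$ and $L>1$. Define
$$q_{n,i}=1-\frac{|x_{n,i}|}{a_n},\qquad v_{n,j}=\max\Big\{\frac1{eN},\,1-\frac{|F_{n,j}|}{La_n}\Big\},\qquad\delta_n^\circ=1-\frac{\|F_n\|}{La_n},$$
and let $\delta_n=\min_jv_{n,j}=\max\{\delta_n^\circ,1/(eN)\}$. All these numbers lie in $[0,1]$. For $n<0$, the relation $x_{n+1}=F_n$ gives
$$a_{n+1}=L(1-\delta_n^\circ)a_n,\qquad v_{n,j}\le\delta_n+q_{n+1,j}. \tag{7}$$

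Now let $\tau_n$ denote the sign vector of $x_n$, with zeros counted as positive. For $\tau\in\{\pm1\}^d$, set
$$\omega_{n,\tau}=\min\Big\{1,\ \min_i\big(1+\tau_ix_{n,i}/a_n\big)\Big\},$$
where $\tau_i$ is the $i$th entry of $\tau$. Thus $\omega_{n,\tau_n}=1$. If $\tau$ differs from $\tau_n$ exactly on a nonempty set $S$ of coordinates, then $\omega_{n,\tau}=\min_{i\in S}q_{n,i}$. We call each of the $dN$ pairs $(\tau,j)$ a *cell*.

**Lemma 3.10 (Disjoint scales).** For every cell $(\tau,j)$ and all $s\ne n$,
$$\min\{a_s\omega_{s,\tau},\,a_n\omega_{n,\tau}\}\le2(a_sv_{s,j}+a_nv_{n,j}). \tag{8}$$
Consequently, for a fixed cell, the possibly empty intervals $(4a_nv_{n,j},\,a_n\omega_{n,\tau})$ are pairwise disjoint.

*Proof.* Let $s<n$. Adding (3) and (4) gives $2|F_{n,j}|+|y_{s,j}|\le L(a_n+\|x_n-x_s\|)$. By (4) at time $s$, $|y_{s,j}|\ge|F_{s,j}|-|p_{s,j}|\ge2|F_{s,j}|-La_s$. Together, these imply
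$$a_n+a_s-\|x_n-x_s\|\le2(a_sv_{s,j}+a_nv_{n,j}).$$

Choose a coordinate $i$ attaining $\|x_n-x_s\|$. If this distance equals $\tau_i(x_{n,i}-x_{s,i})$, the left-hand side is
$$(a_n-\tau_ix_{n,i})+(a_s+\tau_ix_{s,i})\ge a_s\omega_{s,\tau}.$$
Otherwise, it is at least $a_n\omega_{n,\tau}$ by symmetry. This proves (8). A point common to two of the intervals would exceed the right-hand side of (8) and be smaller than its left-hand side. ∎

**Theorem 3.11 (Threshold in dimension $d$).** For every $d$, we have $L_d>1$ and
$$(N/11)^{1/N}\le L_d\le\Lambda_N .$$
Moreover, as $d\to\infty$,
$$L_d=1+\frac{d\ln2+1+O(\ln d/d)}{2^d}.$$

*Proof.* The upper bound is Lem. 3.7. By Lem. 3.4, it remains to bound $L$ from below, given an $L$-orbit.

**Averaging.** Since $a_n\to0$, there are arbitrarily large $T$ with $a_{-T}\le a_n$ for all $-T\le n\le0$. Let $T\to\infty$ through such values, and let $\langle\cdot\rangle$ denote the limiting average over $-T\le n<0$. We average only finitely many quantities, each bounded for fixed $d$. After passing to a subsequence, all these limits exist, and shifting $n$ by one does not change them. We may also assume that $g=\lim T^{-1}\ln(1/a_{-T})$ exists. With $\mu=N\langle\delta\rangle$, (7) gives
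$$N\ln L\ge Ng+N\langle\delta^\circ\rangle\ge Ng+\mu-1/e. \tag{9}$$

**Packing.** We measure the length of intervals by $dh/h$. Suppose that each time $n\in[-T,0)$ is assigned, in each cell, a subinterval of $[a_{-T}/(eN),1]$, and that the intervals within each cell are disjoint. Each cell has room for length $\ln(1/a_{-T})+\ln(eN)$. Hence
$$Ng\ge\frac1d\,\big\langle\text{total length assigned to time }n\big\rangle. \tag{10}$$

We apply this to the intervals of Lem. 3.10. Write $\ln^+=\max\{\ln,0\}$ and $k_n(h)=\#\{i:q_{n,i}>h\}$, and put
$$V_n=\frac1d\sum_j\ln\frac1{4v_{n,j}},\qquad W_n=\frac1d\int_{4\delta_n}^\infty\big(2^{k_n(h)}-1\big)\frac{dh}h,$$
$$Z_n=\frac1d\int_{4\delta_n}^\infty k_n(h)\frac{dh}h=\frac1d\sum_i\ln^+\frac{q_{n,i}}{4\delta_n}.$$
Note that $W_n\ge Z_n$.

The cells with $\tau=\tau_n$ contribute length at least $dV_n$. Next, fix $j$ with $v_{n,j}=\delta_n$. The cells $(\tau,j)$ with $\tau\ne\tau_n$ contribute $dW_n$, because exactly $2^{k_n(h)}-1$ nonempty sets $S$ have $\min_{i\in S}q_{n,i}>h$. Therefore,
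$$Ng\ge\langle V\rangle+\langle W\rangle. \tag{11}$$

**Compensation.** Length missing from $V_n$ is recovered at time $n+1$. Indeed, (7) implies
$$v_{n,j}\le(\delta_n+4\delta_{n+1})\max\Big\{1,\frac{q_{n+1,j}}{4\delta_{n+1}}\Big\}. \tag{12}$$
So $V_n\ge-\ln\big(4(\delta_n+4\delta_{n+1})\big)-Z_{n+1}$, and Jensen's inequality yields
$$\langle V\rangle\ge\ln\frac N{20\mu}-\langle Z\rangle. \tag{13}$$
Combining (9), (11) and (13), we obtain
$$N\ln L\ge\ln\frac N{20}+(\mu-\ln\mu)-\frac1e+\langle W-Z\rangle. \tag{14}$$
Since $\mu-\ln\mu\ge1$ and $e^{1-1/e}/20>1/11$, it follows that $L^N\ge N/11$.

To see that $L_d>1$ also for small $d$, keep only one cell $(\tau_n,j)$ with $v_{n,j}=\delta_n$. Then (9) and (10) give
$$\ln L\ge\Big\langle\delta^\circ+\frac1{dN}\ln^+\frac1{4\delta}\Big\rangle\ge\frac{\ln(5/4)}{dN},$$
where the last step distinguishes the cases $\delta_n^\circ\ge1/5$ and $\delta_n^\circ<1/5$.

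Finally, Lem. A.1 in the appendix refines the packing to give $N\ln L\ge\ln N+1-O(\ln d/d)$. On the other hand, $N\ln\Lambda_N\le\ln N+1+1/N$. Dividing by $N$ and exponentiating proves the asymptotic formula. ∎

**Remark 3.12 (The price of laziness).** Choosing $\underline L=L$ makes $\ell_n\equiv L$, which is Lipschitz interpolation with a known constant. Our lower bounds and Lem. 3.7 both apply to this choice, and both apply to $\underline L=0$. Knowing the constant therefore leaves the scalar threshold unchanged, and changes the threshold in dimension $d$ by at most $o(2^{-d})$.

### 3.5 Hölder exponents below one

On a bounded domain, a Lipschitz function is Hölder continuous with every exponent $\alpha<1$. A smaller exponent might thus seem a safe choice. In closed loop, it is not. On an expanding trajectory $\ell_n$ can then grow without bound, and the predictor can amplify the drift it is meant to cancel.

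**Theorem 3.13 (Destabilising a contraction).** Let $\alpha\in(0,1)$, $\gamma=\frac12\big((5/4)^{1-\alpha}-1\big)$ and $L=1-\gamma/2<1$. For all sufficiently large $d$, there are an $L$-Lipschitz map $f:\mathbb R^d\to\mathbb R^d$ with $f(0)=0$, an exact two-point sample $\mathcal D_0$ and an initial state such that the loop
$$x_{n+1}=f(x_n)-\hat f_n(x_n)$$
diverges exponentially. Here LACKI uses exponent $\alpha$, exact observations and $\lambda=\underline L=0$.

Without control, this plant converges to the origin. With $\alpha=1$, so does the controlled plant, by Thm. 3.11 and Rem. 3.2.

*Proof.* Index the coordinates and the unit vectors $b_j$ modulo $d$. Put $\eta=1/4$ and $z=d^{1/d}$, so that $z\to1$ while $z^d\to\infty$. Prescribe
$$x_n=z^n(b_n-\eta b_{n+1})\qquad(n\ge-1).$$
Let $y_{-1}=-\eta b_1$ and $\mathcal D_0=\{(0,0),(x_{-1},y_{-1})\}$. For $n\ge0$, define
$$y_n=\hat f_n(x_n)+x_{n+1},\qquad\mathcal D_{n+1}=\mathcal D_n\cup\{(x_n,y_n)\}.$$

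It suffices to show that every $\mathcal D_n$ is $L$-Lipschitz. By McShane's theorem [7], a real-valued Lipschitz function on a subset of a metric space extends with the same constant. Applying it to each component then produces $f$.

For large $d$, $\mathcal D_0$ is $L$-Lipschitz. Suppose $\mathcal D_n$ is, and put $a=z^n$. Below, $o(a)$ denotes a quantity whose ratio to $a$ tends to zero as $d\to\infty$, uniformly in $n$. The index $s$ ranges over the samples in $\mathcal D_n$, including the origin.

We have $\|x_n-x_{n-1}\|=(1+\eta/z)a$. Every other sample input either has support disjoint from that of $x_n$ or has norm at most $z^{n-d+1}=o(a)$. Its distance from $x_n$ is therefore $a+o(a)$. The sample inputs have diameter at most $(1+\eta)a$, so $\ell_n\le((1+\eta)a)^{1-\alpha}$.

Writing $c_s=\ell_n(\|x_n-x_s\|^\alpha-a^\alpha)$, we obtain
$$\hat f_{n,j}(x_n)=\tfrac12\min_s(y_{s,j}+c_s)+\tfrac12\max_s(y_{s,j}-c_s), \tag{15}$$
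where $0\le c_{n-1}\le(\eta-2\gamma)a$ and all other $c_s$ are $o(a)$. We distinguish three kinds of coordinate.

*(i) $j\equiv n+2$.* By Lem. 2.2(b), sample $s$ can enlarge the range of the values in coordinate $j$ only if $j\equiv s+1$ or $j\equiv s+2$. For $s<n$ this forces $s\le n-d+1$, and then $\|y_s\|\le\|x_s\|=o(a)$. So all earlier values in this coordinate are $o(a)$, and $y_{n,j}=-\eta a+o(a)$. The new difference quotients are at most $\eta+o(1)$.

*(ii) $j\equiv n+1$.* By (i) at time $n-1$, or by the choice of $\mathcal D_0$ if $n=0$, we have $y_{n-1,j}=-\eta a+o(a)$, and all other earlier values are $o(a)$. By (15), the prediction is $\frac12(c_{n-1}-\eta a)+o(a)$. Hence
$$(1-\eta/2)a-o(a)\le y_{n,j}\le(1-\gamma)a+o(a).$$
The difference quotient against sample $n-1$ is at most $1-\gamma/(1+\eta)+o(1)$. Against any other sample it is at most $1-\gamma+o(1)$.

*(iii) All other $j$.* The earlier values span an interval of length at most $(1+\eta)a$. By (15), $y_{n,j}=\hat f_{n,j}(x_n)$ lies within $\eta a/2+o(a)$ of its midpoint. The difference quotients are at most $3/4+o(1)$.

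Since $0<\gamma<1/8$, all these bounds are below $L$ for large $d$. This completes the induction. ∎

## 4 Conclusions

We have replaced the boundedness assumption in the tracking guarantee for LACKI-MRAC by a condition on the Lipschitz constant of the drift. For fully actuated first-order plants, learning raises the tolerated constant from $1$ to $3\sqrt3/2$ in dimension one. In dimension $d$, the gain is only about $(d\ln2+1)2^{-d}$. To this precision, estimating the constant lazily costs nothing, whereas lowering the Hölder exponent can make learning worse than applying no control.

Several questions remain. We have not determined $L_d$ exactly for any fixed $d\ge2$. Our sharp results concern $M=0$ and the maximum norm. For Euler-discretised dynamics we know only the order of the threshold, and it would be useful to find the feedback gains that maximise it.

## References

[1] G. Beliakov. Interpolation of Lipschitz functions. *J. Comput. Appl. Math.* 196, 2006.

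[2] J.-P. Calliess. Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control. arXiv:1701.00178.

[3] J.-P. Calliess, S. J. Roberts, C. E. Rasmussen and J. Maciejowski. Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control. *Automatica* 122, 2020.

[4] J. W. Huang, S. Roberts and J.-P. Calliess. Lipschitz interpolation: non-parametric convergence under bounded stochastic noise. arXiv:2310.07039.

[5] Z. Liu. A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems. arXiv:2608.08028.

[6] Z. Liu. Fundamental limits of adaptive stabilization with an unknown growth exponent. arXiv:2609.02740.

[7] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.

[8] M. Milanese and C. Novara. Set membership identification of nonlinear systems. *Automatica* 40, 2004.

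[9] L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Automat. Control* 45, 2000.

[10] F. Xue and L. Guo. On limitations of the sampled-data feedback for nonparametric dynamical systems. *J. Syst. Sci. Complex.* 15, 2002.

[11] K. Youcef-Toumi and O. Ito. A time delay controller for systems with unknown dynamics. *J. Dyn. Syst. Meas. Control* 112, 1990.

[12] R. Zuliani, R. Soloperto and J. Lygeros. Convergence guarantees for adaptive model predictive control with kinky inference. arXiv:2312.11329.

## A Supplementaries

### A.1 Overview and related work

Charging each step for the logarithmic growth it forces within a cone also underlies Liu's nearest-neighbour bound [5, Lem. 5.1]. That argument uses distances only. Ours additionally uses the function values, through (8), and the compensation between consecutive steps, through (12).

To remove the constant lost in (14), we show that a nearly extremal orbit resembles the trajectory of Lem. 3.7 at almost all times. At those times, we can use longer intervals.

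### A.2 The refined packing

**Lemma A.1.** If $M=0$, $B=I_d$ and an $L$-orbit exists, then $N\ln L\ge\ln N+1-O(\ln d/d)$ as $d\to\infty$.

*Proof.* We keep the notation of the proof of Thm. 3.11. All implied constants are absolute. We may assume that $d\ge8$ and $N\ln L\le\ln N+1$. Then (14), together with (9), (11) and (13), gives
$$\mu=O(1),\qquad\langle W-Z\rangle=O(1),\qquad\ln N-O(1)\le Ng\le N\ln L\le\ln N+1. \tag{16}$$

**Step 1: the states are close to the diagonals.** Let $q_n^*=\max_iq_{n,i}$ and $H_n=\ln^+(Nq_n^*)\le d\ln2$. For an integer $K\ge1$, put $c_K=\max_{k>K}k/(2^k-1-k)$. Every integer $k\ge0$ satisfies
$$k\le K\,\mathbf 1_{\{k\ge1\}}+c_K(2^k-1-k).$$
Integrating this with $k=k_n(h)$ and using $4\delta_n\ge1/N$, we get
$$Z_n\le\frac KdH_n+c_K(W_n-Z_n). \tag{17}$$
With $K=1$, this shows $\langle Z\rangle=O(1)$. So (13) gives $\langle V\rangle\ge\ln N-O(1)$.

Now apply (10) to the intervals of Lem. 3.10 for all $j$ and for two sign vectors. The first is $\tau_n$. The second is obtained from $\tau_n$ by flipping a coordinate that attains $q_n^*$. Since $4Nv_{n,j}\ge1$, the intervals for the second have length
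$$\ln^+\frac{q_n^*}{4v_{n,j}}\ge H_n-\ln(4Nv_{n,j}).$$
Hence $Ng\ge2\langle V\rangle-\ln N+\langle H\rangle$, and so $\langle H\rangle=O(1)$. Using (17) with $K=\lceil\log_2d\rceil$ now gives
$$\langle Z\rangle=O(\ln d/d). \tag{18}$$

**Step 2: almost all times are regular.** Call $n\in[-T,0)$ *regular* if

- (a) $a_n\ge a_s$ for all $-T\le s\le n$;
- (b) $q_n^*\le1/d$;
- (c) $v_{n,j}\le1/4$ for all $j$.

The running maximum of $a_n$ rises from $a_{-T}$ to $1$. It rises only at times satisfying (a), and by a factor of at most $L$ each time. So the limiting fraction of times violating (a) is at most $1-g/\ln L$, which is $O(1/d)$ by (16).

A violation of (b) implies $H_n>\ln(N/d)$. By (7), a violation of (c) implies $\delta_n>1/8$ or $q_{n+1}^*>1/d$. Since $\langle H\rangle=O(1)$ and $\langle\delta\rangle=O(1/N)$, Markov's inequality bounds the limiting fraction of these times by $O(1/d)$. Thus the irregular times have limiting fraction $O(1/d)$.

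**Step 3: longer intervals.** In the cell $(\tau_n,j)$, assign to time $n$ the interval
$$J_{n,j}=\begin{cases}\big(a_n\max\{\delta_n,\,8v_{n,j}/d\},\ a_n(1-1/d)\big),&n\text{ regular},\\[2pt]\big(a_n\,d\,v_{n,j},\ a_n/d\big),&n\text{ irregular}.\end{cases}$$
Assign nothing in the other cells. We check disjointness for $s\ne n$ with $\tau_s=\tau_n$.

Suppose first that both times are regular and $s<n$. By (a) and (b), $\|x_n-x_s\|\le a_n-(1-1/d)a_s$. By (3), $\|x_n-x_s\|\ge(1-\delta_n)a_n$. So $(1-1/d)a_s\le\delta_na_n$, and $J_{s,j}$ lies below $J_{n,j}$.

Otherwise, we may label the two times so that $s$ is irregular. Suppose $h\in J_{s,j}\cap J_{n,j}$, and put $a=\min\{a_s,a_n\}$. Then $h<a$, so $a_sv_{s,j}<h/d<a/4$. If $n$ is irregular, then likewise $a_nv_{n,j}<a/4$. If $n$ is regular, then $a_nv_{n,j}<dh/8<a_s/8$, while $a_nv_{n,j}\le a_n/4$ by (c). In both cases, $2(a_sv_{s,j}+a_nv_{n,j})<a$. This contradicts (8), because $\omega_{s,\tau_s}=\omega_{n,\tau_n}=1$.

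**Step 4: total length.** Let $Q_{n,j}=\ln^+\big(8v_{n,j}/(d\delta_n)\big)$. The length of $J_{n,j}$ is at least
$$\ln(1/\delta_n)-Q_{n,j}-\begin{cases}2/d,&n\text{ regular},\\3\ln d,&n\text{ irregular}.\end{cases}$$
By (12), together with $\ln^+t\le t$ and $\delta_n\ge1/(eN)$,
$$\frac1d\sum_jQ_{n,j}\le Z_{n+1}+\frac{8eN}{d}(\delta_n+4\delta_{n+1}).$$
The right-hand side has average $O(\ln d/d)$ by (16) and (18). So (10) and Step 2 give
$$Ng\ge\langle\ln(1/\delta)\rangle-O(\ln d/d).$$

Finally, $\ln(1/\delta_n)+N\delta_n^\circ\ge\ln N+1$ for every $n$. This is immediate if $\delta_n=1/(eN)$. Otherwise $\delta_n=\delta_n^\circ$, and the left-hand side is minimised at $\delta_n=1/N$. The first inequality in (9) now gives $N\ln L\ge\ln N+1-O(\ln d/d)$. ∎
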